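# The attainable limit laws of Gini estimators under infinite variance

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the estimation of the Gini index when the data are only known to have a regularly varying tail with index $\alpha\in(1,2)$. The sample Gini then has a skewed stable limit, and it has been suggested that no nonparametric method can avoid this. We determine all the limit laws that an arbitrary estimator can have, at the stable rate, throughout this model. A law $\nu$ is attainable if and only if, for some constant $A$,
$$\nu\big((x-h,x+h)\big)\ge \exp\{-A(|x|^{\alpha/(\alpha-1)}+h^{-A})\},\qquad x\in\mathbb R,\ 0<h\le1 .$$

In particular, normal limits of arbitrarily small variance are attainable, with $\alpha$ unknown and no second-order condition. The rate itself cannot be improved: any estimator that beats it on all Paretian upper tails is infinitely worse than the sample Gini, along a subsequence, for a generic fat-tailed distribution. Yet, for every $\varepsilon>0$, a simple correction beats the rate with probability $1-\varepsilon$ on the whole model, and agrees with maximum likelihood with the same probability on Pareto data.

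## 1. Introduction

Wealth data often have tails so fat that the variance is infinite, and the measured Gini index then tends to fall below the true one. Fontanari, Taleb and Cirillo [1] traced this to the right-skewed stable limit of the sample Gini. They also stated, without proof, that nonparametric methods cannot recover asymptotic normality, and so recommended maximum likelihood despite the risk of misspecification.

Behind this lies a general question: what can any estimator achieve if fat tails are all we assume? In regular models the answer is Hájek's convolution theorem [2], by which the limit of a regular estimator is one optimal normal law plus independent noise. The aim of this paper is to give the corresponding description under infinite variance.

Earlier work approaches the question from three sides. Beare and Kaji [3] prove that the sample Gini is efficient under finite variance, and that no regular root-$n$ estimator exists otherwise. Peng [4], for the mean, and Bari, Rassoul and Ould Rouis [5], for the Gini index, extrapolate a fitted tail, an approach whose normal limits rest on second-order conditions. Devroye et al. [6] and Dang et al. [7] give deviation bounds for the mean that are optimal over moment classes and over neighborhoods, and the exponent $\alpha/(\alpha-1)$ already appears in [6]. In these last lower bounds the unfavorable distribution changes with the sample size, so they do not determine the limit under a fixed distribution.

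Let $\mathcal F_\alpha$ be the class of continuous c.d.f.s $F$ on $(0,\infty)$ whose survival function $\bar F=1-F$ satisfies $\bar F(ty)/\bar F(t)\to y^{-\alpha}$ as $t\to\infty$, for all $y>0$. Throughout,
$$\alpha\in(1,2),\qquad \gamma=\frac1\alpha\in\Big(\frac12,1\Big),\qquad p=\frac{\alpha}{\alpha-1}=\frac1{1-\gamma}>2 .$$
We say that $F$ has a *Paretian upper tail* if $y^\alpha\bar F(y)$ is constant for large $y$. For an i.i.d. sample $X_1,\dots,X_n$ with mean $\mu$, the Gini index and the sample Gini are
$$g=\frac{\mathbb E|X_1-X_2|}{2\mu}=1-\frac1\mu\int_0^\infty\bar F^2,\qquad G_n=\frac{\sum_{i<j}|X_i-X_j|}{(n-1)\sum_iX_i}.$$
With $q(u)=F^{-1}(1-u)$ and $a_n=q(1/n)$, the error of $G_n$ has size
$$r_n=r_n(F)=\frac{(1-g)\,a_n}{n\mu}=n^{-(1-1/\alpha)+o(1)},$$
which we call the *stable rate*. Table 1 compares the known results with ours. All the statements are asymptotic, with $F$ fixed.

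**Table 1.** Errors of Gini estimators, in units of $r_n$.

| Estimator | Assumption | Limit of the error |
|---|---|---|
| Sample Gini [1] | regular variation | skewed stable law |
| Maximum likelihood [1] | correct parametric family | zero |
| Tail extrapolation [4, 5] | second-order condition | zero, at the price given in Corollary 2 |
| Theorem 2 | regular variation | any law satisfying (4), and no other |
| Theorem 4 | regular variation | zero with probability at least $1-\varepsilon$ |

Section 2 characterizes the attainable laws. Section 3 gives the lower bound behind the characterization, and Section 4 illustrates both results. Section 5 presents the correction, and Section 6 concludes. The longer proofs are in the Technical Appendix.

## 2. Asymptotics of arbitrary estimators under infinite variance

By an estimator we mean any sequence $T_n$ of measurable functions of the sample and, possibly, of an independent randomization.

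### 2.1 A short reminder on the Poisson representation

Let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of a unit-rate Poisson process $\Pi$. We list the order statistics in *decreasing* order and realize them, for all $n$ at once, as $X_{(i)}=q(\Gamma_i/\Gamma_{n+1})$. Put
$$W(t)=\int_{(t,\infty)}s^{-\gamma}\,d(\Pi(s)-s),\qquad W=W(0).$$
The variable $W$ is centered, $\alpha$-stable and totally skewed to the right [8, 9].

Let $\ell_n=\lfloor\sqrt n\rfloor$, and let $\hat\gamma=\ell_n^{-1}\sum_{i\le \ell_n}\log(X_{(i)}/X_{(\ell_n)})$ be Hill's estimator, reset to $3/4$ if it falls outside $(1/2,1)$. With $b_n=(1-G_n)/\sum_iX_i$, define
$$G_{n,k}=G_n-b_n\Big(\sum_{i\le k}X_{(i)}-\frac{kX_{(k)}}{1-\hat\gamma}\Big),\qquad R_{n,k}=b_nk^{\hat\gamma}X_{(k)} .\tag{1}$$
The first statistic replaces the $k$ largest observations by their Paretian prediction, as in [4], and the second estimates $r_n$. Keeping $k$ fixed, as in Müller [10], leads to the limits
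$$E_k=W-\sum_{i\le k}\Gamma_i^{-\gamma}+pk\Gamma_k^{-\gamma}=W(\Gamma_k)+p\Gamma_k^{-\gamma}(k-\Gamma_k),\qquad S_k=\Big(\frac{k}{\Gamma_k}\Big)^{\gamma}.\tag{2}$$

**Lemma 1.** *Let $F\in\mathcal F_\alpha$. For fixed $k$, in probability,*
$$\frac{G_n-g}{r_n}\to W,\qquad \frac{G_{n,k}-g}{r_n}\to E_k,\qquad \frac{R_{n,k}}{r_n}\to S_k .$$
*Moreover, almost surely, $\hat\gamma\to\gamma$ and*
$$\max_{i\le j\le \ell_n}\frac{|\log(R_{n,i}/R_{n,j})-\log(S_i/S_j)|}{1+\log(j/i)}\to0 .\tag{3}$$

The lemma uses only classical arguments [8]. Its first limit is that of [1], except that the scale must include the factor $1-g$.

### 2.2 The attainable limits

Let $\mathcal A\subset(1,2)$ be a set of tail indices. A probability law $\nu$ on $\mathbb R$ is *attainable on $\mathcal A$* if one estimator satisfies
$$\frac{T_n-g(F)}{r_n(F)}\overset{d}{\to}\nu\qquad\text{for every }F\in\bigcup_{\alpha\in\mathcal A}\mathcal F_\alpha .$$
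No uniformity, equivariance or regularity is required.

**Theorem 2.** *Let $\mathcal A$ be a single point, a compact subinterval of $(1,2)$, or all of $(1,2)$. A law $\nu$ is attainable on $\mathcal A$ if and only if, for every $\alpha\in\mathcal A$, there is a constant $A>0$ such that*
$$\nu\big((x-h,x+h)\big)\ge\exp\{-A(|x|^{p}+h^{-A})\}\qquad\text{for all }x\in\mathbb R,\ 0<h\le1 .\tag{4}$$
*In that case $\nu$ is attained by a nonrandomized estimator.*

The two terms in (4) have a common origin. Suppose we slightly change the local tail index over the range of the $L$ largest observations. The information cost is $O(L)$. The change can move $g$ by an amount of order $L^{1/p}r_n$, which gives the term $|x|^p$. It can also shrink $r_n$ by a small power of $L$, which gives the term $h^{-A}$. Theorem 2 says that there is no other obstruction.

For sufficiency, one would like to let $k\to\infty$ in (1), since $E_k\to0$. Under regular variation alone, however, the bias of $G_{n,k}$ is then out of control. We instead pass through increasing values of $k$ and, at each one, rearrange the current estimated error so that its limit law is $\nu$. Condition (4) makes these adjustments summable for every sample, so the values of $k$ that are too large do no harm.

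## 3. The lower bound

Necessity follows from a stronger result, which does not assume that a limit exists. Consider the Banach space of bounded Borel functions on $[0,\infty)$ that vanish at infinity, with the supremum norm. Let $\mathcal O$ be its open ball of radius $(\alpha-1)/4$ about zero. Each $\phi\in\mathcal O$ defines a law $F_\phi\in\mathcal F_\alpha$ on $[1,\infty)$ by
$$\bar F_\phi(e^t)=\exp\Big(-\alpha t-\int_0^t\phi\Big),\qquad t\ge0 .$$
A property holds for *generic* $F_\phi$ if it holds for all $\phi$ in a countable intersection of dense open subsets of $\mathcal O$. By Baire's theorem, such a set is dense.

**Theorem 3.** *Fix $\alpha\in(1,2)$. Every estimator has at least one of the following properties.*

*(a) For generic $F_\phi$, $|T_n-g|/r_n\to\infty$ in probability along a subsequence.*

*(b) There are $F\in\mathcal F_\alpha$ with a Paretian upper tail and $A>0$ such that, for all $x\in\mathbb R$ and $0<h\le1$,*
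$$\liminf_{n\to\infty}P_F\Big(\Big|\frac{T_n-g}{r_n}-x\Big|\le h\Big)\ge\exp\{-A(|x|^p+h^{-A})\}.$$

The proof combines a tail perturbation of the type used by Hall and Welsh [11] with a category argument in the tradition of Le Cam and Schwartz [12]. That unusual accuracy at one distribution must be paid for at another is the principle behind the constrained risk inequality of Brown and Low [13].

## 4. A Gaussian and a Paretian illustration

**Corollary 1.** *For every $\sigma>0$ there is an estimator such that*
$$(T_n-g)/r_n\overset d\to\mathcal N(0,\sigma^2)\qquad\text{for every }\alpha\in(1,2)\text{ and every }F\in\mathcal F_\alpha .$$
*For a given $\alpha$ and $s>0$, the law with density proportional to $e^{-|x|^s}$ is attainable if and only if $s\le\alpha/(\alpha-1)$. No law with support smaller than $\mathbb R$ is attainable.*

*Proof.* A positive continuous density bounded below by $c\exp(-C|x|^p)$ satisfies (4). This covers the normal laws, since $p>2$, and the case $s\le p$. If $s>p$, then (4) fails for $h=1$ as $x\to\infty$. Finally, (4) gives positive mass to every interval. ∎

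The impossibility stated in [1] therefore does not hold, and both the skewness and the fat tail of the limit can be removed. Moreover, in contrast with Hájek's theorem, there is no best limit law: the attainable laws approach the point mass at zero without reaching it.

One feature of the stable limit does survive. The left tail of $W$ is $\exp\{-(c+o(1))x^p\}$ [9], and by (4) no attainable law has a tail with a larger exponent.

**Corollary 2.** *Suppose that $T_n-g=o_P(r_n)$ for every $F\in\mathcal F_\alpha$ with a Paretian upper tail. Then, for generic $F_\phi$,*
$$|T_n-g|\,/\,|G_n-g|\to\infty$$
*in probability along a subsequence.*

*Proof.* The hypothesis contradicts Theorem 3(b) with $x=2$ and $h=1$. Hence (a) holds, while $G_n-g=O_P(r_n)$. ∎

Tail-extrapolating estimators are designed to meet this hypothesis. For instance, $G_{n,\lfloor\log n\rfloor}$ meets it, by (18) below. Corollary 2 shows that no threshold rule, however data-driven, can keep this advantage and remain safe under regular variation alone, even if $\alpha$ is known.

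## 5. Correcting a fast estimator

The conflict in Corollary 2 disappears once we give up an event of arbitrarily small probability. Let $\tilde T_n$ be any pilot estimator, parametric or semiparametric, and fix $\varepsilon\in(0,1)$. Put
$$\beta=\beta(\gamma)=\frac{2\gamma-1}{4},\qquad \Lambda=\sup_{k\ge1}\frac{k^{\beta}|E_k|}{S_k}.$$
The law of $\Lambda$ depends only on $\gamma$. Choose a continuous function $\lambda$ on $(1/2,1)$ with $P(\Lambda<\lambda(\gamma))\ge1-\varepsilon$; the Appendix shows that one exists. For $1\le k\le\log n$, let $I_{n,k}$ be the closed interval with center $G_{n,k}$ and half-length $\lambda(\hat\gamma)k^{-\beta(\hat\gamma)}R_{n,k}$.

Take the largest such $k$ for which $I_{n,1}\cap\dots\cap I_{n,k}$ is nonempty. The corrected estimator $T_n^\varepsilon$ is the point of this intersection closest to $\tilde T_n$. Intersecting confidence intervals in this way is a device from adaptive estimation [14, 15], also used in [6].

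**Theorem 4.** *Let $\alpha\in(1,2)$ and $F\in\mathcal F_\alpha$.*

*(i) Whatever the pilot, $T_n^\varepsilon-g=O_P(r_n)$, and for every $h>0$*
$$\liminf_{n\to\infty}P(|T^\varepsilon_n-g|\le hr_n)\ge1-\varepsilon .$$

*(ii) If $\bar F(y)=cy^{-\alpha}(1+O(y^{-\rho}))$ for some $c,\rho>0$, and $\tilde T_n-g=O_P(r_n/\log n)$, then*
$$\liminf_{n\to\infty}P(T_n^\varepsilon=\tilde T_n)\ge1-\varepsilon .$$

For example, take as pilot the Pareto maximum likelihood estimator of [1], whose error on Pareto data is $O_P(n^{-1/2})$. If the Pareto model is correct, the correction leaves it unchanged with limiting probability at least $1-\varepsilon$. If the model is wrong, the pilot may be inconsistent, but $T_n^\varepsilon$ still beats the stable rate with that probability. By Corollary 2, no estimator satisfies (i) on all of $\mathcal F_\alpha$ with $\varepsilon=0$.

## 6. Conclusions

Under regular variation alone, condition (4) describes exactly which limit laws a Gini estimator can have. The stable rate belongs to the problem, whereas the stable shape belongs only to the sample Gini. The estimators built for Theorem 2 serve to establish existence. The one in Section 5 is simple to compute once $\lambda$ has been tabulated, but we make no claim about its small-sample behavior.

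The Gini functional enters the proofs only through its first-order dependence on the mean, in (5) and (17). All the results therefore hold for the mean itself, with $G_n$ replaced by the sample mean, $b_n=1/n$ and $r_n=a_n/n$.

## Technical Appendix

We use Potter's bounds and Karamata's theorem [16, Sections 1.5–1.6] in the following form. For each $\epsilon>0$ and all sufficiently small $u\le v$,
$$|\log(q(u)/q(v))-\gamma\log(v/u)|\le\epsilon(1+\log(v/u)).$$
As $u\to0$, we have $\int_0^uq\sim p\,uq(u)$ and $\int_u^1q^2\sim uq(u)^2/(2\gamma-1)$.

### Proof of Lemma 1

Since $\Gamma_i/i\to1$, Potter's bounds give, almost surely,
$$\max_{i\le j\le\ell_n}\frac{|\log(X_{(i)}/X_{(j)})-\gamma\log(\Gamma_j/\Gamma_i)|}{1+\log(j/i)}\to0 .$$
The averages over $i\le\ell$ of $\log(\ell/i)$ and of $\log(\Gamma_\ell/\Gamma_i)$ both tend to $1$. Hence $\hat\gamma\to\gamma$, and (3) follows. Also $X_{(i)}/a_n\to\Gamma_i^{-\gamma}$ for fixed $i$.

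Let $\bar X_n$ be the sample mean and $W_n=n(\bar X_n-\mu)/a_n$. The product $(1-G_n)\bar X_n$ is the U-statistic with kernel $\min(x,y)$. This kernel has mean $(1-g)\mu$, and it has finite variance because its tail is $\bar F^2$. Therefore
$$\frac{G_n-g}{r_n}=\frac{\mu}{\bar X_n}W_n+O_P\Big(\frac{\sqrt n}{a_n}\Big),\qquad \frac{b_na_n}{r_n}=\frac{(1-G_n)\mu}{(1-g)\bar X_n}\overset P\to1,\tag{5}$$
where $\sqrt n/a_n\to0$.

Condition on $u=\Gamma_k/\Gamma_{n+1}$. The $n-k$ smallest observations are then an ordered i.i.d. sample from $q(V)$, with $V$ uniform on $(u,1)$. Their sum has conditional mean $\frac{n-k}{1-u}(\mu-\int_0^uq)$ and conditional variance at most $\frac{n-k}{1-u}\int_u^1q^2$. Since $\frac{n-k}{1-u}=n+O_P(k)$, Karamata's theorem yields
$$W_n=\sum_{i\le k}\Gamma_i^{-\gamma}-p\Gamma_k^{1-\gamma}+\zeta_{n,k}+o_P(1)=W-W(\Gamma_k)+\zeta_{n,k}+o_P(1).\tag{6}$$
Here $\zeta_{n,k}$ is conditionally centered, with conditional variance at most $(1+o_P(1))\Gamma_k^{1-2\gamma}/(2\gamma-1)$. Letting $n\to\infty$ and then $k\to\infty$ gives $W_n\to W$ in probability. The three limits now follow from (1) and (5). ∎

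### Two auxiliary lemmas

Here and in the proof of Theorem 2, $\gamma$ ranges over a compact interval $J\subset(1/2,1)$. The positive constants $c,C,C_1,\eta_0$ depend only on $J$, and $c,C$ may change from line to line.

**Lemma 5.** *For an integer $L\ge1$ and $0<s\le1$, let $\Omega(L,s)$ be the event that*
$$|E_l|+|S_l-1|\le sL^{1-\gamma}\quad\text{and}\quad \tfrac12\le S_l\le2\qquad\text{for all }l\ge L.$$
*Then $P(\Omega(L,s)^c)\le Ce^{-cs^2L}$. In particular, $(E_l,S_l)\to(0,1)$ almost surely.*

*Proof.* We may assume $s^2L\ge1$. The martingale $W(L/2)-W(t)$, $t\ge L/2$, has jumps at most $a=(L/2)^{-\gamma}$ and predictable variation at most $v=CL^{1-2\gamma}$. By Bernstein's maximal inequality, its modulus ever exceeds $y$ with probability at most $2\exp\{-y^2/(2v+2ay/3)\}$. Since $W(t)\to0$ as $t\to\infty$, it follows that
$$\sup_{t\ge L/2}|W(t)|\le sL^{1-\gamma}$$
outside an event of probability at most $2e^{-cs^2L}$.

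Bernstein's maximal inequality for sums of exponential variables gives, for each integer $r\ge0$,
$$P\Big(\max_{l\le2^{r+1}L}|\Gamma_l-l|>\tfrac s2\,2^{r\gamma}L\Big)\le2\exp(-cs^2L\,2^{r(2\gamma-1)}).$$
These probabilities sum to at most $Ce^{-cs^2L}$.

Outside all these events, $|\Gamma_l-l|\le\frac s2l^\gamma L^{1-\gamma}\le sl/2$ for all $l\ge L$. Then $S_l\in[1/2,2]$ and $|S_l-1|\le s$, and (2) gives $|E_l|\le(1+p)sL^{1-\gamma}$. Replacing $s$ by $s/(p+2)$ proves the bound. For the last claim, take $s=tL^{\gamma-1}$ with $t\in(0,1]$ fixed and let $L\to\infty$. ∎

Each $E_k$ still has a polynomial tail. The next lemma removes it by skipping the indices at which the largest observations look irregular. For $i\le j$ put
$$d_{ij}=\frac{|\log(S_i/S_j)|}{\gamma(1+\log(j/i))},\qquad \Delta_{ij}=\frac{|E_i-E_j|+|S_i-S_j|}{S_j}.$$
The numbers $d_{ij}$ do not depend on $\gamma$. Since $S_l\to1$, we have $\max_{i\le j}d_{ij}\to0$ as $j\to\infty$. For $\eta>0$, let $K$ be the smallest $k$ such that $d_{ij}\le\eta$ whenever $k\le i\le j$, and set
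$$B_k=\sup\{\Delta_{ij}:\max(k,K)\le i\le j\}.$$

**Lemma 6.** *If $\eta\le\eta_0$ and $k\ge\eta^{-p}$, then*
$$P(B_k>t)\le C\exp(-ct^2k^{2\gamma-1}),\qquad 0<t\le1,\tag{7}$$
$$P(B_k>t)\le C\exp(-c\eta^{2-p}t^p),\qquad t>0.\tag{8}$$

*Proof.* On $\Omega(k,tk^{\gamma-1}/4)$ we have $B_k\le t$, which proves (7). Since $p(2\gamma-1)=p-2$, we have $k^{2\gamma-1}\ge\eta^{2-p}$. Thus (7), applied at $t/8$, proves (8) for $t\le8$.

For larger $t$ we use the identity
$$E_i-E_j=\sum_{i<l\le j}l^{-\gamma}S_l+p\,i^{1-\gamma}S_i-p\,j^{1-\gamma}S_j .\tag{9}$$
If every $S$ is replaced by $1$, the right side becomes $\sum_{i<l\le j}l^{-\gamma}-\int_i^jy^{-\gamma}dy\in[-1,0]$. For $K\le l\le j$ and $\eta\le(1-\gamma)/4$,
$$|S_l/S_j-1|\le e^{\eta(1+\log(j/l))}-1\le C\eta\,(j/l)^{(1-\gamma)/2}.$$
Dividing (9) by $S_j$ and summing these errors gives
$$\Delta_{ij}\le1+C\eta j^{1-\gamma},\qquad K\le i\le j .\tag{10}$$

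Now work on $\Omega(L,\eta)$, with $K\le i\le j$. If $j\le L$, use (10). If $i\ge L$, then $\Delta_{ij}\le4\eta L^{1-\gamma}$. If $i<L<j$, then $\Delta_{ij}\le4\Delta_{iL}+\Delta_{Lj}$. Together the three cases give $B_k\le4+C_1\eta L^{1/p}$.

For $t\ge8$, choose $L=\lfloor(t/(2C_1\eta))^p\rfloor$, which is at least $1$ when $\eta_0$ is small. Then $B_k\le t$ on $\Omega(L,\eta)$, and $\eta^2L\ge c\eta^{2-p}t^p$. Lemma 5 completes the proof. ∎

### Proof of Theorem 2

If $\nu$ is attainable, the normalized errors are tight under every $F_\phi$, which excludes Theorem 3(a). Part (b) at half-width $h/2$ and the portmanteau theorem then give (4), with a larger $A$. Theorem 3 is proved independently below.

For sufficiency, assume first that $\mathcal A$ is compact, and let $J=\{1/\alpha:\alpha\in\mathcal A\}$. Condition (4) for the smallest $p$ implies it for all larger $p$, with constant $2A$. We may thus use a single $A$ on $J$, and take $A\ge\max_Jp$.

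**Step 1: parameters.** Choose $D,D'\ge1$ such that, throughout $J$,
$$D(p-2)\ge p+1,\qquad D'\ge Dp,\qquad D'(2\gamma-1)\ge4A+2 .$$
Let $Z_0\sim\nu$, and let $U,U_0,U_1,\dots$ be uniform on $(0,1)$, all independent of one another and of the data. For a constant $N\ge\max(11,1/\eta_0)$ to be chosen, and for $m\ge0$, put
$$\tau=N+|Z_0|+U,\qquad\eta=\tau^{-D},\qquad h_m=2^{-m},\qquad k_m=\lceil(\tau/h_m)^{D'}\rceil .$$
Define $K$ and $B_k$ with this $\eta$, and write $\kappa_m=\max(k_m,K)$ and $B=B_{k_0}$. The indices $\kappa_m$ do not depend on $\gamma$. Lemma 6 applies conditionally on $\tau$.

**Step 2: a probability bound.** Let $w=\tau/h_m$ and $\mathcal E_m=\{B_{k_m}(1+B)>1/w\}$. On $\mathcal E_m$, either $B>w^A$ or $B_{k_m}>1/(2w^{A+1})$. By (7), (8) and the choice of $D'$,
$$P(\mathcal E_m\mid\tau)\le Ce^{-cw^{2A}}\le C\exp\{-cN\max(\tau^p,h_m^{-A})\}.$$
If $|x|\ge2\tau$, then (8) and the choice of $D$ give
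$$P\big(\tau(1+B)\ge|x|\ \big|\ \tau\big)\le P\big(B\ge|x|/(2\tau)\ \big|\ \tau\big)\le C\exp(-cN|x|^p).$$
Use the first bound when $|x|<2\tau$ and the smaller of the two otherwise. After averaging over $\tau$,
$$P\big(\mathcal E_m,\ \tau(1+B)\ge|x|\big)\le C\exp\{-cN\max(|x|^p,h_m^{-A})\}.$$
The constants do not depend on $N$, and the maximum is at least $1$. By (4), we can therefore fix $N$ so large that, for all $x$, $m$ and $\gamma\in J$,
$$P\big(\mathcal E_m,\ \tau(1+B)\ge|x|\big)<\min\big\{\nu((x-4h_m,x-2h_m)),\ \nu((x+2h_m,x+4h_m))\big\}.\tag{11}$$

**Step 3: a recursion in the limit model.** Let $Q$ be the quantile function of $\nu$. It is continuous on $(0,1)$, since $\nu$ charges every interval. Define
$$Y_m=E_{\kappa_m}+S_{\kappa_m}Z_m,\qquad Z_m'=\frac{Y_m-E_{\kappa_{m+1}}}{S_{\kappa_{m+1}}}+h_mU_m,\qquad Z_{m+1}=\psi_m(\gamma,Z'_m),\tag{12}$$
where $\psi_m(\gamma,x)=Q(H_m(\gamma,x))$ and $H_m(\gamma,\cdot)$ is the unconditional c.d.f. of $Z_m'$. This c.d.f. is continuous, because of the independent term $h_mU_m$. Hence every $Z_m$ has law $\nu$. We claim that
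$$0<H_m(\gamma,x)<1\quad\text{and}\quad|\psi_m(\gamma,x)-x|\le4h_m\qquad\text{for all }x\in\mathbb R .\tag{13}$$

Suppose that (13) holds for all indices $i<m$. For these indices,
$$|Y_{i+1}-Y_i|=S_{\kappa_{i+1}}|Z_{i+1}-Z_i'+h_iU_i|\le5h_iS_{\kappa_{i+1}} .$$
For $i\le j$ we have $S_{\kappa_i}/S_{\kappa_j}\le1+B$ and $|E_{\kappa_i}-E_{\kappa_j}|/S_{\kappa_j}\le B$. Summing the increments gives, for $j\in\{m,m+1\}$,
$$|Y_m-E_{\kappa_j}|/S_{\kappa_j}\le B+(1+B)(|Z_0|+10).$$
Since $N\ge11$, it follows that
$$\max(|Z_m|,|Z_m'|)\le\tau(1+B),\qquad |Z'_m-Z_m|\le h_m+B_{k_m}\tau(1+B),\tag{14}$$
where the second bound comes from the first and (12).

Consider the event that $|Z_m'-Z_m|>2h_m$ and that $x$ lies between $Z_m$ and $Z_m'$. By (14), it is contained in the event in (11). Therefore
$$H_m(\gamma,x)\le\nu((-\infty,x+2h_m])+P(Z_m'\le x,\ Z_m>x+2h_m)<\nu((-\infty,x+4h_m)),$$
$$1-H_m(\gamma,x)\le\nu([x-2h_m,\infty))+P(Z_m'>x,\ Z_m<x-2h_m)<\nu((x-4h_m,\infty)).$$
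This proves (13) by induction.

Each $\psi_m$ is also continuous on $J\times\mathbb R$. Indeed, suppose that $Z_m$ is pathwise continuous in $\gamma$, as $Z_0$ is. By (9), so is $Z'_m-h_mU_m$. Integrating out $U_m$ and using dominated convergence shows that $H_m$ is jointly continuous. Hence so is $\psi_m$, and $Z_{m+1}$ is pathwise continuous in $\gamma$.

Finally, $Y_m-Z_m=E_{\kappa_m}+(S_{\kappa_m}-1)Z_m\to0$ in probability by Lemma 5. Thus $Y_m\overset d\to\nu$.

**Step 4: the estimator.** Define $\hat d_{ij}$ like $d_{ij}$, with $R_{n,i}/R_{n,j}$ and $\hat\gamma$ in place of $S_i/S_j$ and $\gamma$. Let $\hat K$ be the smallest $k$ such that $\hat d_{ij}\le\eta$ whenever $k\le i\le j\le\ell_n$. Let $\hat\kappa_m=\min(\max(k_m,\hat K),\ell_n)$, and let $\tilde\gamma$ be the point of $J$ closest to $\hat\gamma$. Starting from $\hat Z_0=Z_0$, put
$$T_{n,m}=G_{n,\hat\kappa_m}+R_{n,\hat\kappa_m}\hat Z_m,\qquad \hat Z_{m+1}=\psi_m\Big(\tilde\gamma,\ \frac{T_{n,m}-G_{n,\hat\kappa_{m+1}}}{R_{n,\hat\kappa_{m+1}}}+h_mU_m\Big).$$
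The functions $\psi_m$ are deterministic and do not involve $F$. Because (13) holds for every $x$, we have, for every sample,
$$|T_{n,m+1}-T_{n,m}|\le5h_mR_{n,\hat\kappa_{m+1}} .\tag{15}$$
Hence $T_n=\lim_{m\to\infty}T_{n,m}$ exists. This is our estimator.

Fix $F\in\mathcal F_\alpha$ with $\alpha\in\mathcal A$. By Lemma 1, $\max_{i\le j\le\ell_n}|\hat d_{ij}-d_{ij}|\to0$ almost surely. Only finitely many $d_{ij}$ exceed $\eta/2$. Almost surely none equals $\eta$, since $\eta$ is independent of them and has a continuous law. So, almost surely, $\hat K=K$ for all large $n$. Lemma 1 and the continuity of the $\psi_m$ now give, by induction on $m$,
$$(T_{n,m}-g)/r_n\overset P\to Y_m\qquad\text{for each fixed }m.$$

By (3), almost surely for large $n$, we have $R_{n,k}\le\Xi\,k^{1/(2D')}R_{n,1}$ for all $k\le\ell_n$. Here $\Xi$ is a finite random variable that does not depend on $n$. Since $\kappa_m=O(2^{mD'})$ almost surely, (15) gives, for large $n$ and all $m$,
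$$|T_n-T_{n,m}|\le\Xi'\,2^{-m/2}R_{n,1},$$
with $\Xi'$ another such variable. The ratio $R_{n,1}/r_n$ is tight. Letting $n\to\infty$ and then $m\to\infty$ proves that $(T_n-g)/r_n\overset d\to\nu$.

**Step 5: the full range of indices.** If $\mathcal A=(1,2)$, construct an estimator $T_n^{(i)}$ for each $J_i=[\frac12+\frac1i,1-\frac1i]$, $i\ge4$. With a further independent uniform variable $U'$, use the one with index
$$i_n=\big\lceil U'+1/\min(\hat\gamma-\tfrac12,\,1-\hat\gamma)\big\rceil .$$
Almost surely, $i_n$ eventually equals the same expression evaluated at $\gamma$. That index $i$ is a function of $U'$ alone, and $\gamma\in J_i$. So the limit is again $\nu$.

**Step 6: removing the randomization.** Given the order statistics, the estimator has a conditional quantile function $\mathcal Q_n$ that does not depend on $F$. Since $F$ is continuous, the rank permutation of the sample is uniform and independent of the order statistics. Number it $\pi\in\{1,\dots,n!\}$. The c.d.f. of the nonrandomized estimator $\mathcal Q_n((\pi-\frac12)/n!)$ differs from that of $T_n$ by at most $1/n!$. ∎

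### Proof of Theorem 3

**Step 1: category.** For integers $M\ge2$, let
$$\mathcal C_M=\big\{\phi\in\mathcal O:\ P_{F_\phi}\big(|T_n-g(F_\phi)|\le Mr_n(F_\phi)\big)\ge1/M\ \text{ for all }n\ge M\big\}.$$
For fixed $n$, the law $F_\phi^{\otimes n}$ is continuous in $\phi$ in total variation, by Scheffé's lemma. The quantile $a_n$ is continuous in $\phi$, and so are $\mu$ and $g$, by dominated convergence. Hence $\mathcal C_M$ is closed in $\mathcal O$.

If no $\mathcal C_M$ has an interior point, a generic $\phi$ belongs to none of them, which is (a). Otherwise some $\mathcal C_M$ contains a closed ball of radius $\delta\in(0,(\alpha-1)/4)$. Functions with compact support are dense, so we may assume that its center $\phi$ has compact support. Then $F=F_\phi$ has a Paretian upper tail, and we prove (b) for this $F$. Below, $g,\mu,a_n,r_n$ refer to $F$.

**Step 2: a perturbation.** By monotone convergence there is $v_0\ge1$ such that
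$$\int_0^\infty e^{-(\alpha-1)t}\big(e^{\delta(v_0-|t-v_0|)}-1\big)dt>0 .$$
Let $c_0>0$ be the smaller of this integral and $\int_0^\infty e^{-(\alpha-1)t}(1-e^{-\delta\min(t,1)})dt$. Given $x$ and $h$, put
$$s=\frac h{2M},\qquad L=\max\big\{(|x|/c_0)^p,\ e^{2\alpha v_0}s^{-\alpha(1+\alpha/\delta)}\big\},\qquad t_1=\gamma\log L\ge2v_0 .\tag{16}$$
For $v\in[0,v_0]$, let
$$u_v(t)=\delta\big(v-|\min(t,t_1)-v|\big),\qquad\Theta(v)=\int_0^\infty e^{-(\alpha-1)t}(e^{u_v(t)}-1)\,dt .$$
The function $\Theta$ is continuous, with $\Theta(0)\le-c_0$ and $\Theta(v_0)\ge c_0$. Since $|x|\le c_0L^{1-\gamma}$, we can fix $v$ such that $L^{1-\gamma}\Theta(v)=x$.

Let $z_n=a_nL^{-\gamma}$. For large $n$ this point lies in the Paretian part of $F$, so $\bar F(z_ne^t)=(L/n)e^{-\alpha t}$ for $t\ge0$. Define $F_n=F$ below $z_n$, and
$$\bar F_n(z_ne^t)=(L/n)\,e^{-\alpha t+u_v(t)},\qquad t\ge0 .$$
We have $u_v(0)=0$, $|u_v'|\le\delta$, and $u_v'=0$ beyond $t_1$. So $F_n=F_{\phi_n}$ for some $\phi_n$ in the ball, and thus $\phi_n\in\mathcal C_M$.

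**Step 3: location and scale.** Integration gives
$$\mu(F_n)-\mu=(a_n/n)L^{1-\gamma}\Theta(v)=xa_n/n.$$
Both survival functions are at most $L/n$ beyond $z_n$, so $\int(\bar F_n^2-\bar F^2)=O(a_n/n^2)$. Therefore
$$g(F_n)=g+(x+o(1))\,r_n .\tag{17}$$
By (16), $\log(sL^\gamma)$ lies in $[0,t_1]$, and on this interval $u_v(t)\le\delta(2v_0-t)$. Using (16) again,
$$n\bar F_n(sa_n)\le s^{-\alpha}e^{2\delta v_0}(sL^\gamma)^{-\delta}\le1 .$$
Thus $a_n(F_n)\le sa_n$, and $r_n(F_n)\le(s+o(1))r_n$.

Let $\mathcal D_n=\{|(T_n-g)/r_n-x|\le h\}$. For large $n$ it contains the event $\{|T_n-g(F_n)|\le Mr_n(F_n)\}$. Hence $P_{F_n}(\mathcal D_n)\ge1/M$.

**Step 4: change of measure.** The hazard rates of $\log X$ under $F$ and $F_n$ agree below $\log z_n$. Above it they are $\alpha$ and a function $\chi$ with $|\chi-\alpha|\le\delta$ and $\chi>1$. We have
$$\chi\log(\chi/\alpha)-\chi+\alpha\le(\chi-\alpha)^2/\alpha\le\chi,$$
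so the Kullback–Leibler divergence satisfies
$$\mathrm{KL}(F_n\|F)=\int_{\log z_n}^\infty\bar F_n(e^t)\Big(\chi\log\frac\chi\alpha-\chi+\alpha\Big)dt\le\bar F_n(z_n)=\frac Ln .$$
The data-processing inequality, which also covers randomized estimators, gives
$$L\ge P_{F_n}(\mathcal D_n)\log\frac1{P_F(\mathcal D_n)}-\log2 .$$
So $P_F(\mathcal D_n)\ge\exp\{-M(L+\log2)\}$ for large $n$. The numbers $M,\delta,v_0,c_0$ do not depend on $x$ or $h$. In view of (16), this is (b). ∎

### Proof of Theorem 4

We first check that $\lambda$ exists. By Lemma 5, the event $\Omega(k,k^{\gamma-1-\beta})$ fails with probability at most $C\exp(-ck^{2\beta})$. On this event $|E_k|\le k^{-\beta}$ and $S_k\ge1/2$. The failure probabilities are summable, locally uniformly in $\gamma$. The finitely many initial terms of the supremum defining $\Lambda$ are controlled by (9), whose right side is continuous in $\gamma$. So the quantiles of $\Lambda$ are locally bounded in $\gamma$, and are strictly dominated by a continuous function.

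Let $\Omega^*=\{\Lambda<\lambda(\gamma)\}$, so that $P(\Omega^*)\ge1-\varepsilon$.

(i) Since $T_n^\varepsilon\in I_{n,1}$, Lemma 1 gives $T^\varepsilon_n-g=O_P(r_n)$. Now fix $k$. On $\Omega^*$, apart from an event of vanishing probability, $g\in I_{n,1}\cap\dots\cap I_{n,k}$. In that case $T_n^\varepsilon\in I_{n,k}$ as well, so
$$|T_n^\varepsilon-g|/r_n\le2\lambda(\gamma)k^{-\beta}S_k+o_P(1).$$
Letting $k\to\infty$ proves (i).

(ii) Call a quantity *negligible* if it is $O_P(n^{-a})$ for some $a>0$, and let $j_n=\lfloor\log n\rfloor$. The hypothesis gives $q(u)=(c/u)^\gamma(1+O(u^{\gamma\rho}))$. Hence $\max_{i\le\ell_n}|X_{(i)}\Gamma_i^\gamma/a_n-1|$ is negligible. So is $\hat\gamma-\gamma$, because $\sum_{i<\ell}\log(\Gamma_\ell/\Gamma_i)$ is distributed as a sum of $\ell-1$ independent standard exponential variables. By (5), $(G_n-g)/r_n-W_n$ and $b_na_n/r_n-1$ are negligible too.

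The same expansion of $q$ shows that (6) holds at $k=j_n$, with a negligible remainder. Both $\zeta_{n,j_n}$ and $W(\Gamma_{j_n})$ are conditionally centered, with conditional variances $O_P(j_n^{1-2\gamma})$. Thus $W_n-W=O_P(j_n^{-2\beta})$, and
$$\max_{k\le j_n}\Big|\frac{G_{n,k}-g}{r_n}-E_k\Big|=O_P(j_n^{-2\beta}).\tag{18}$$

Uniformly in $k\le j_n$, the half-length of $I_{n,k}$ is $(\lambda(\gamma)+o_P(1))k^{-\beta}S_kr_n$. Since $\inf_kS_k>0$ and $0<\beta<1$, (18) and the assumption on the pilot give, again uniformly,
$$|\tilde T_n-G_{n,k}|\le(\Lambda+o_P(1))\,k^{-\beta}S_kr_n .$$
So on $\Omega^*$, apart from an event of vanishing probability, $\tilde T_n$ lies in every $I_{n,k}$. Then $T_n^\varepsilon=\tilde T_n$. ∎
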